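\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Nearly decisive pairs in unanimous, weakly group-strategyproof multi-winner approval-based voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic rules that elect $k$ out of $m$ alternatives from the approval ballots of $n$ agents. Ballots may have any size, and each agent wants as many seats as possible for alternatives she approves. The known impossibility for \emph{strongly} group-strategyproof rules uses coalitions in which some members gain nothing. We consider \emph{weakly} group-strategyproof rules, which only have to resist deviations that benefit every member. We prove that every unanimous rule of this kind has a leader with the following property: for every committee, the leader and one partner can get all but $C$ of its members elected, whatever the other agents report. The constant $C$ does not depend on $n$, $m$, or $k$; our proof gives $C=10^{14}$. The partner may have to vary with the committee. If the rule only resists deviations that give every member at least $\alpha$ more seats, the same holds with $C\alpha$ in place of $C$, and the linear dependence on $\alpha$ is optimal. For $n\geq 6$, we show that anonymous, unanimous, and weakly group-strategyproof rules do not exist when $\min\{k,m-k\}\geq 740$, although they do exist when $\min\{k,m-k\}\leq 2$. Finally, when $\min\{k,m-k\}>C$, the best approximation of the minisum objective by a weakly group-strategyproof rule is exactly $n-1$.
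\end{abstract}

\section{Introduction}
In an \emph{approval-based committee election}, each of $n$ agents names the alternatives she likes, and a rule chooses $k$ of the $m$ alternatives. An agent judges a committee by the number of its members that she approves. These preferences are restricted enough to escape the theorem of \citet{Gib73} and \citet{Sat75}. Indeed, the \emph{minisum rule}, which takes the $k$ most approved alternatives and breaks ties by a fixed order, treats all agents equally, maximizes their total satisfaction, and cannot be manipulated by a single agent.

Does this escape survive when agents can coordinate? \citet{CLMP24} gave a negative answer for \emph{strong group-strategyproofness}: for $k\leq m-2$ and sufficiently many agents, it is incompatible with unanimity. That notion, however, lets a coalition recruit agents who gain nothing, and their proof depends on such agents. The requirement is so demanding that even dictatorial rules fail it.

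The more common requirement is \emph{weak group-strategyproofness} (weak GSP), which only excludes deviations that benefit all the deviators. Here the known results are positive. For example, there are unanimous weakly GSP rules that approximate the minimax objective within a factor of three \citep{CKM10}. But these rules hand the decision to one agent. So the question that Gibbard and Satterthwaite answered for rankings remains: does resistance to manipulation force power into very few hands? We show that, for large committees, it does.

\subsection{Our Results}
Let $\kappa=\min\{k,m-k\}$; this is the largest number of seats in which two committees can differ. Call a rule \emph{$\alpha$-GSP} if no coalition can give each of its members at least $\alpha$ more approved seats by misreporting. Weak GSP is the case $\alpha=1$. All rules are deterministic and accept ballots of any size.

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, says that every unanimous $\alpha$-GSP rule has a \emph{leader} who, for each committee $W$, needs only one \emph{partner} to enforce $W$ up to $C\alpha$ seats. The constant $C$ is absolute. Thus, for a weakly GSP rule, the other $n-2$ agents together can change only a bounded number of seats, however many agents and seats there are. We assume no anonymity, neutrality, or proportionality. Our value $C=10^{14}$ is large, so the theorem should be read as an asymptotic statement. Its form cannot be simplified: the error must grow linearly with $\alpha$, and there are weakly GSP rules under which every agent is indispensable for some committee (Proposition~\ref{prop:tight}).

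Section~\ref{sec:implications} gives two implications. The first has a much smaller constant. For $n\geq 6$ and $\kappa\geq 740$, \emph{every} anonymous and unanimous rule admits a manipulation in which \emph{every} member of the coalition gains at least $\lfloor\kappa/740\rfloor$ seats. This is within a constant factor of the largest conceivable gain. Some lower bound on $\kappa$ is needed, since we construct anonymous, unanimous, and weakly GSP rules for $\kappa\leq 2$. The second implication is that, for $\kappa>10^{14}$, the best approximation ratio of a weakly GSP rule for the total Hamming distance is exactly $n-1$. Under individual strategyproofness, the best ratio is $1$.

\subsection{Further Related Work}
The book of \citet{LS23} surveys approval-based committee voting. The closest work to ours is that of \citet{CLMP24}, whose model we adopt. They reduce to the Gibbard--Satterthwaite theorem by representing a ranking by several agents with nested ballots. Some of these agents may be indifferent to a manipulation, so the reduction does not apply to weak GSP. \citet{Pet18} and \citet{DDE23} prove conflicts between strategyproofness and proportionality. Their results need a representation axiom, and do not describe how power is distributed without one.

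\citet{TYZ20} show that deterministic, unanimous, and weakly GSP facility location in a strictly convex space of dimension at least two is dictatorial. This extends a Euclidean result of \citet{BLL11} and yields the ratio $n-1$ in that setting. The Hamming distance is far from strictly convex, and their conclusion is false in our setting, already for two agents. In judgment aggregation, \citet{BNE16} study group manipulation under Hamming preferences, concentrating on neutral rules that decide issue by issue. \citet{Bra27} recently found small decisive coalitions for efficient and strategyproof set-valued social choice functions. His conclusion is similar in spirit to ours, but it concerns Kelly's preference extension, ballots with three indifference classes, and outcomes of variable size.

We use two standard techniques. One is the analysis of option sets \citep{BP90}. The other is the observation that an agent's best attainable utility changes slowly with her ballot, which \citet{TYZ20} call cost continuity.

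\section{Definitions}
Let $N$ be a set of $n\geq 2$ agents and $A$ a set of $m$ alternatives, and let $1\leq k<m$. A \emph{ballot} is any subset of $A$, and a \emph{committee} is a subset of size $k$. A \emph{rule} $R$ maps each profile $P=(P_1,\dots,P_n)$ of ballots to a committee. The Hamming distance between two sets is $d(Q,Q')=|Q\sd Q'|$. For committees we use the \emph{distance}
\[\delta(W,Z)=|W\setminus Z|=d(W,Z)/2.\]
From any committee, every distance from $0$ to $\kappa=\min\{k,m-k\}$ is attained. A committee $Q'$ is \emph{between} the committees $W$ and $Q$ if $Q'\sd W\subseteq Q\sd W$.

For a ballot $B$ and committees $W,Z$, write $g_W(B,Z)=|B\cap Z|-|B\cap W|$. We say that an agent with ballot $B$ \emph{prefers $Z$ to $W$ by} $g_W(B,Z)$. Clearly $|g_W(B,Z)|\leq\delta(W,Z)$. Counting separately in $Z\setminus W$ and $W\setminus Z$ gives
\begin{equation}\label{eq:gain}
g_W(B,Z)=|(B\sd W)\cap(Z\sd W)|-\delta(W,Z)=\delta(W,Z)-|(Z\sd W)\setminus(B\sd W)|.
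\end{equation}
If $B$ is a committee, then $g_W(B,Z)=\delta(B,W)-\delta(B,Z)$.

\subsection{Resistance to manipulation and other properties}
\begin{definition}
Let $\alpha\geq 1$ be an integer. A rule $R$ is \emph{$\alpha$-GSP} if there are no profile $P$, non-empty coalition $S\subseteq N$, and reports $P'_S$ such that
\[|P_i\cap R(P'_S,P_{-S})|\geq |P_i\cap R(P)|+\alpha\qquad\text{for all } i\in S.\]
A $1$-GSP rule is called \emph{weakly GSP}.
\end{definition}

\begin{definition}
A rule is \emph{unanimous} if $R(W,\dots,W)=W$ for every committee $W$. It is \emph{anonymous} if permuting the ballots never changes the outcome.
\end{definition}

Taking complements of all ballots and of the outcome turns a rule for committee size $k$ into a rule for size $m-k$. This preserves Hamming distances, and hence all three properties.

\subsection{Options and power}
Fix the ballots of the agents outside a set $G\subseteq N$. An \emph{option} of $G$ is a committee that is elected for some reports of the members of $G$. An \emph{option of $G$ at $W$} is an option of $G$ when all other agents report the committee $W$.

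\begin{definition}
The \emph{power} of $G$ at $W$ is $\pi_W(G)=\max\{\delta(W,Z): Z\text{ is an option of $G$ at $W$}\}$.
\end{definition}

Thus $\pi_W(N\setminus S)\leq c$ means that the agents in $S$, by reporting $W$, get all but at most $c$ members of $W$ elected whatever the others do. Power is monotone in $G$. For a unanimous rule, $\pi_W(\emptyset)=0$ and $\pi_W(N)=\kappa$.

We often split the agents into \emph{groups} and give all members of a group the same ballot. The $\alpha$-GSP property then reads as follows: if $Z'$ is an option of a union of groups, then one of these groups prefers $Z'$ to the current outcome by less than $\alpha$. We allow empty groups, and assign ballots to them too. The statement remains true, because we can apply it to the non-empty groups, and if there are none then $Z'$ is the current outcome.

\section{Our Impossibility Result}\label{sec:main}
It helps to see first how the minisum rule fails. Let $k$ be even and $m\geq 2k$. Let $W$ consist of the first $k$ alternatives in the tie-breaking order, and let $X_1,X_2$ be disjoint sets of $k/2$ alternatives outside $W$. If three agents report $X_1$, $X_2$, and $W$, then $W$ wins. By both reporting $X_1\cup X_2$, the first two agents gain $k/2$ seats each.

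In contrast, the minisum rule applied to the ballots of two fixed agents is weakly GSP. Neither agent can manipulate alone, and they cannot both gain because the sum of their utilities is maximal. So two agents can share power. Our theorem says that, up to a bounded number of seats, no committee ever needs the support of a third.

\begin{theorem}\label{thm:main}
Let $R$ be a unanimous $\alpha$-GSP rule. There is an agent $\ell$ such that, for every committee $W$, some agent $p\neq\ell$ satisfies
\[\pi_W(N\setminus\{\ell,p\})\leq 10^{14}\alpha.\]
That is, whenever $\ell$ and $p$ report $W$, the outcome contains at least $k-10^{14}\alpha$ members of $W$.
\end{theorem}

The proof has three parts. We first show that three disjoint groups cannot all have much power at one committee. This does not exclude majority-like rules, in which a group matters only together with an ally. So we show next that a group that matters together with an ally also has power \emph{on its own}, at suitable other committees. It follows that three disjoint groups cannot all matter at one committee. Finally, we pass from groups to single agents. Repeatedly halving the groups would make the error grow with $n$, so we use a bounded number of extremal choices instead.

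Until the end of Section~\ref{sec:agents}, $R$ is unanimous and $\alpha$-GSP, all numerical parameters are integers, and
\[\tau=60\alpha.\]

\subsection{Basic tools}
\begin{lemma}\label{lem:basic}
Let $G\subseteq N$ and let $V,W$ be committees.
\begin{enumerate}
\item[(a)] Suppose that $N\setminus G$ is split into groups and that the outcome is $Z$. Then one of these groups prefers $V$ to $Z$ by less than $\pi_V(G)+\alpha$. In particular, no committee is preferred to the outcome by at least $\alpha$ by all agents.
\item[(b)] $\pi_V(G)\leq\pi_W(G)+\delta(V,W)+\alpha$.
\item[(c)] Suppose that $G$ has an option $Z$ at $W$ with $g_W(B,Z)\geq t$. Then, whenever $G$ reports $B$, the outcome has distance more than $t-2\alpha$ from $W$, whatever the other agents report. In particular, this holds for $B=A\setminus W$ and $t=\pi_W(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By reporting $V$, the agents outside $G$ obtain a committee within distance $\pi_V(G)$ of $V$. One of their groups prefers this committee to $Z$ by less than $\alpha$. The last claim is the case $G=\emptyset$.

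(b) Let the agents outside $G$ report $V$, and let $G$ bring about an outcome at distance $\pi_V(G)$ from $V$. The outside agents prefer $W$ to this outcome by $\pi_V(G)-\delta(V,W)$. Now apply (a) to $W$.

(c) Let $G$ report $B$ and the others report $W$. The outcome $Z'$ satisfies $g_W(B,Z')>t-\alpha$, since $Z$ is an option of $G$. Hence $\delta(W,Z')>t-\alpha$. The others cannot reduce this distance by $\alpha$ or more by changing their reports. For the last claim, note that $g_W(A\setminus W,Z)=\delta(W,Z)$.
\end{proof}

The next lemma shortens a long move to roughly any prescribed length.

\begin{lemma}\label{lem:short}
Let $s\geq 1$ and let $Q$ be a committee. Suppose that $G$ has an option $Z$ at $W$ with $g_W(Q,Z)\geq s+\alpha$. Then there are a committee $Q'$ between $W$ and $Q$ and an option $Z'$ of $G$ at $W$ such that
\[g_W(Q',Z')\geq s,\qquad \delta(W,Q')\leq s+3\alpha,\qquad s\leq\delta(W,Z')\leq s+3\alpha.\]
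In particular, if $\pi_W(G)\geq s+\alpha$, then $G$ has an option at $W$ whose distance from $W$ lies in $[s,s+3\alpha]$.
\end{lemma}
\begin{proof}
Let $W=Q_0,Q_1,\dots,Q_t=Q$ be a shortest sequence of single swaps from $W$ to $Q$. Let $\gamma_j$ be the maximum of $g_W(Q_j,\cdot)$ over the options of $G$ at $W$. We have $\gamma_0=0$ and $\gamma_t\geq s+\alpha$, and \eqref{eq:gain} gives $\gamma_{j+1}\leq\gamma_j+2$. So the first $j$ with $\gamma_j\geq s+\alpha$ has $\gamma_j\leq s+\alpha+1$. Let $Z'$ be the outcome when $G$ reports $Q_j$ and the others report $W$, and put $g=g_W(Q_j,Z')$. Then $s\leq g\leq s+\alpha+1$.

We claim that $\delta(W,Z')<g+2\alpha$. If $j\geq g+\alpha$, then $G$ prefers $Q_{g+\alpha}$ to $Z'$ by $\alpha$. By Lemma~\ref{lem:basic}(a), the others prefer it by less than $\alpha$, which is the claim. If $j<g+\alpha$, then $\delta(Q_j,Z')=j-g<\alpha$, and the claim follows from the triangle inequality. Therefore $s\leq g\leq\delta(W,Z')\leq s+3\alpha$.

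The set $(Q_j\sd W)\cap(Z'\sd W)$ has at most $\delta(W,Z')$ elements inside $W$, and at most $\delta(W,Z')$ outside $W$. Add elements of $Q_j\sd W$ to the smaller of these two parts until the parts have equal size. The resulting set is $Q'\sd W$ for a committee $Q'$ between $W$ and $Q$. We have $\delta(W,Q')\leq\delta(W,Z')$, and $g_W(Q',Z')=g$ by \eqref{eq:gain}. For the last statement, take $Q=Z$ to be a farthest option.
\end{proof}

\subsection{At most two disjoint groups have power}
\begin{lemma}\label{lem:three}
At any committee $W$, no three pairwise disjoint sets of agents all have power at least $\tau$.
\end{lemma}
\begin{proof}
Suppose that $G_1,G_2,G_3$ are such sets. By monotonicity, we may assume that they partition $N$. We construct ballots $P_2$, $P_3$, and $P_1$ for them, in this order, such that the sets $P_i\sd W$ are pairwise disjoint. We then show that all agents can gain at the resulting profile.

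\emph{The ballot of $G_2$.} By Lemma~\ref{lem:short}, $G_2$ has an option $P_2$ at $W$ with $s:=\delta(W,P_2)\in[17\alpha,20\alpha]$. By Lemma~\ref{lem:basic}(c), whenever $G_2$ reports $P_2$, the outcome $Z$ satisfies
\begin{equation}\label{eq:farW}
\delta(W,Z)>s-2\alpha.
\end{equation}

\emph{The ballot of $G_3$.} Let $U$ be the outcome when $G_3$ reports $A\setminus W$ and everybody else reports $P_2$. By Lemma~\ref{lem:basic}(c), $t:=\delta(W,U)>58\alpha$. Put $a=|(U\cap P_2)\setminus W|$ and $b=|W\setminus(U\cup P_2)|$. Both are at most $s$, and $\delta(P_2,U)=(t-a)+(s-b)$. Let $h=t-\max\{a,b\}$. Form a committee $Q$ from $P_2$ by adding $h$ of the $t-a$ members of $U\setminus(W\cup P_2)$ and deleting $h$ of the $t-b$ members of $(W\cap P_2)\setminus U$. Then $Q\sd P_2$ is contained in $U\sd P_2$ and is disjoint from $P_2\sd W$. By \eqref{eq:gain},
\[g_{P_2}(Q,U)=2h-(t+s-a-b)=t-s-|a-b|\geq t-2s\geq 10\alpha.\]
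Apply Lemma~\ref{lem:short} at $P_2$. It gives a committee $Q'$ between $P_2$ and $Q$ with $\delta(P_2,Q')\leq12\alpha$, and an option $U'$ of $G_3$ at $P_2$ with $g_{P_2}(Q',U')\geq 9\alpha$.

Define $P_3=W\sd(Q'\sd P_2)$. Since $Q'\sd P_2$ is disjoint from $P_2\sd W$, the set $P_3$ is a committee with $\delta(W,P_3)\leq 12\alpha$, and $P_3\sd P_2\supseteq Q'\sd P_2$. By \eqref{eq:gain}, $g_{P_2}(P_3,U')\geq 9\alpha$. By Lemma~\ref{lem:basic}(c), whenever $G_3$ reports $P_3$, the outcome $Z$ satisfies
\begin{equation}\label{eq:farP}
\delta(P_2,Z)>7\alpha.
\end{equation}

\emph{The ballot of $G_1$.} Fix the reports $P_2$ and $P_3$. Let $E$ be the set of alternatives outside $(P_2\sd W)\cup(P_3\sd W)$, so $|A\setminus E|\leq 2s+24\alpha$. For $F\subseteq E$, let $\gamma(F)$ be the maximum of $g_W(W\sd F,\cdot)$ over the options of $G_1$. By \eqref{eq:farW}, $\gamma(\emptyset)<2\alpha-s$. By reporting $A\setminus W$, the group $G_1$ obtains a committee at distance more than $58\alpha$ from $W$. So \eqref{eq:gain} gives
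\[\gamma(E)>58\alpha-2s-24\alpha\geq 14\alpha-s.\]
Adding one element to $F$ raises $\gamma(F)$ by at most one. Hence $\gamma(F)=5\alpha-s$ for some $F\subseteq E$. Let $P_1=W\sd F$.

\emph{The contradiction.} Let $Z$ be the outcome when each $G_i$ reports $P_i$, and let $g_i=g_W(P_i,Z)$. The choice of $F$, inequality \eqref{eq:farP}, and \eqref{eq:gain} with \eqref{eq:farW} give, respectively,
\[4\alpha-s<g_1\leq5\alpha-s,\qquad g_2<s-7\alpha,\qquad g_3<26\alpha-s<s-7\alpha.\]
As the sets $P_i\sd W$ are disjoint, \eqref{eq:gain} also gives $g_1+g_2+g_3\leq-\delta(W,Z)<2\alpha-s$. Together, these inequalities imply
\begin{equation}\label{eq:pairs}
g_i+g_j<-2\alpha\qquad\text{for all } i\neq j.
\end{equation}
We have $g_1\leq-\alpha$. By Lemma~\ref{lem:basic}(a), not all groups prefer $W$ to $Z$ by at least $\alpha$, so $g_j>-\alpha$ for some $j\in\{2,3\}$. Let $D=\delta(P_j,Z)$. Then $g_j=\delta(W,P_j)-D$ and
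\[g_1\geq g_W(P_1,P_j)-D=-\delta(W,P_j)-D.\]
So \eqref{eq:pairs} yields $D>\alpha$, and therefore $0<g_j+\alpha<\delta(W,P_j)$. Take a committee $W'$ between $W$ and $P_j$ at distance $g_j+\alpha$ from $W$. Then $g_W(P_j,W')=g_j+\alpha$. For $i\neq j$, we have $g_W(P_i,W')=-g_j-\alpha>g_i+\alpha$ by \eqref{eq:pairs}. All three groups thus prefer $W'$ to $Z$ by at least $\alpha$, contradicting Lemma~\ref{lem:basic}(a).
\end{proof}

\subsection{From joint power to power alone}
Suppose that $T$ cannot move the outcome far from $W$, but $G\cup T$ can. We show that $G$ alone has power at certain other committees. We cannot fully prescribe their distance from $W$, but the following dichotomy is enough.

\begin{lemma}\label{lem:scales}
Let $e\geq\tau$ and $r\geq10e$. Let $G,T$ be disjoint sets of agents with $\pi_W(T)\leq e$. Let $U$ be an option of $G\cup T$ at $W$ with $3r\leq\delta(W,U)\leq3r+3\alpha$. Call a committee $V$ \emph{fresh} if $V\sd W$ is disjoint from $U\sd W$. Then at least one of the following holds:
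\begin{enumerate}
\item[(i)] $\pi_V(G)\geq\tau$ for every fresh $V$ with $\delta(W,V)=r$;
\item[(ii)] $\pi_V(G)\geq\tau$ for every fresh $V$ with $\delta(W,V)\geq4r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S=N\setminus(G\cup T)$ and $s=\delta(W,U)$. Choose $X\subseteq U\setminus W$ with $|X|=r+2e$. Fix the disjoint ballots
\[P_G=(W\cap U)\cup X\qquad\text{and}\qquad P_T=A\setminus(W\cup X)\]
for $G$ and $T$. A fresh committee $V$ contains $W\setminus U$ and satisfies $|P_T\cap V|=\delta(W,V)$. To prove $\pi_V(G)\geq\tau$, it suffices to find a ballot for $S$ such that both $S$ and $T$ prefer $V$ to the outcome by at least $2e-\alpha$. This follows from Lemma~\ref{lem:basic}(a), because $2e-\alpha\geq\tau+\alpha$.

Let $Z$ be the outcome when $S$ reports $W$, and let $D=\delta(W,Z)$.

\emph{Case 1: $D\leq r+6e$.} We have $|P_T\cap Z|\leq D$, whereas
\[|P_T\cap U|=s-|X|\geq 2r-2e\geq D+\alpha.\]
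Since $U$ is an option of $G\cup T$, the group $G$ must prefer $U$ to $Z$ by less than $\alpha$. As $P_G\subseteq U$, this gives $|X\cap Z|>r+2e-\alpha$. Consequently,
\[D>r+2e-\alpha\qquad\text{and}\qquad |P_T\cap Z|=D-|X\cap Z|<4e+\alpha.\]
Let $V$ be fresh with $\delta(W,V)=r$. Then $S$ prefers $V$ to $Z$ by $D-r>2e-\alpha$, and $T$ prefers it by more than $r-4e-\alpha>2e$. This proves (i).

\emph{Case 2: $D>r+6e$.} Every option of $S$ has distance more than $D-\alpha$ from $W$, since otherwise $S$ could manipulate. Let $V$ be fresh with $\delta(W,V)\geq4r$. For a ballot $B$ with $W\cap V\subseteq B\subseteq W$, let $Z_B$ be the outcome when $S$ reports $B$. Let $\lambda(B)$ be the minimum of $|B\setminus Z'|$ over the options $Z'$ of $S$. Then
\[\lambda(B)\leq|B\setminus Z_B|<\lambda(B)+\alpha.\]
We claim that
\begin{equation}\label{eq:gap}
\lambda(B)\geq2e\quad\Longrightarrow\quad\lambda(B)>2e\ \text{ and }\ |P_T\cap Z_B|<s+e+\alpha.
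\end{equation}
Indeed, if $\lambda(B)\geq 2e$, then $S$ prefers $W$ to $Z_B$ by at least $2e\geq\pi_W(T)+\alpha$. By Lemma~\ref{lem:basic}(a), $G$ must prefer $W$ to $Z_B$ by less than $e+\alpha$. That is,
\[|P_G\cap Z_B|>k-s-e-\alpha.\]
This gives the bound on $|P_T\cap Z_B|$, since $P_G$ and $P_T$ are disjoint. It also shows that $Z_B$ omits fewer than $|X|+e+\alpha=r+3e+\alpha$ of the $k-s$ members of $W\cap U$. But $Z_B$ omits more than $r+6e-\alpha$ members of $W$. So it omits more than $3e-2\alpha$ members of $W\setminus U$, and all of them belong to $B$. Hence $\lambda(B)>3e-3\alpha>2e$, which proves \eqref{eq:gap}.

Now start from $B=W$, where $\lambda(B)>D-\alpha>2e$, and delete the members of $W\setminus V$ one at a time. Each deletion lowers the integer $\lambda(B)$ by at most one, so \eqref{eq:gap} keeps it above $2e$ throughout. At $B=W\cap V$, the group $S$ therefore prefers $V$ to $Z_B$ by more than $2e$. By \eqref{eq:gap}, $T$ prefers $V$ to $Z_B$ by more than
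\[4r-s-e-\alpha\geq r-e-4\alpha>2e.\]
This proves (ii).
\end{proof}

\begin{definition}
A set $G\subseteq N$ is \emph{$e$-pivotal at $W$} if there is a set $T\subseteq N\setminus G$ with $\pi_W(T)\leq e$ and $\pi_W(T\cup G)\geq500e$.
\end{definition}

\begin{lemma}\label{lem:pivotal}
If $e\geq\tau$ and $\kappa\geq2600e$, then no three pairwise disjoint sets are $e$-pivotal at the same committee.
\end{lemma}
\begin{proof}
Suppose that $G_1,G_2,G_3$ are disjoint and $e$-pivotal at $W$, with witnesses $T_1,T_2,T_3$. For each $i$ and each $r\in\{10e,40e,160e\}$, we have $3r+\alpha\leq 500e$. So Lemma~\ref{lem:short} gives an option $U_{i,r}$ of $G_i\cup T_i$ at $W$ whose distance from $W$ lies in $[3r,3r+3\alpha]$. These nine distances sum to at most $1890e+27\alpha\leq\kappa-640e$. We can therefore choose committees $V_1,V_2,V_3,V_4$, at distances $10e$, $40e$, $160e$, $640e$ from $W$, that are fresh with respect to all nine options.

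By Lemma~\ref{lem:scales}, if $G_i$ has power less than $\tau$ at $V_j$, then it has power at least $\tau$ at every later committee in this list. So each $G_i$ has power less than $\tau$ at no more than one of the four committees. At one of the four, all three sets have power at least $\tau$. This contradicts Lemma~\ref{lem:three}.
\end{proof}

\subsection{From groups to agents}\label{sec:agents}
Power never exceeds $\kappa$, so Theorem~\ref{thm:main} is trivial when $\kappa\leq10^{14}\alpha$. In this subsection we assume $\kappa>10^{14}\alpha$. Put $e_j=500^j\tau$. Since $e_3=7.5\cdot10^9\alpha$, Lemma~\ref{lem:pivotal} applies to every $e$ with $\tau\leq e\leq3e_3$.

\begin{lemma}\label{lem:split}
If $G$ and $N\setminus G$ both have power at least $e_2$ at $V$, then there are agents $i\in G$ and $j\notin G$ who each have power at least $\tau$ at $V$. Moreover, $\pi_V(N\setminus\{i,j\})<\tau$.
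\end{lemma}
\begin{proof}
All powers in this proof are taken at $V$. Let $e\in\{e_0,e_1\}$. The set $N\setminus G$ is $e$-pivotal, with witness $\emptyset$. Hence, if two disjoint subsets of $G$ each have power at most $e$, then their union has power less than $500e$. Otherwise both subsets would be $e$-pivotal too, contradicting Lemma~\ref{lem:pivotal}.

Let $X$ be an inclusion-minimal subset of $G$ with power at least $\tau$, and suppose that $|X|\geq2$. Then $X$ is the disjoint union of two sets of power less than $\tau=e_0$, so $X$ has power less than $e_1$. By Lemma~\ref{lem:three}, $G\setminus X$ has power less than $\tau$. Hence $G$ has power less than $e_2$, a contradiction. So $X$ consists of one agent $i$. By symmetry we obtain $j$. The last claim follows from Lemma~\ref{lem:three}.
\end{proof}

\begin{lemma}\label{lem:pair}
For every committee $W$, there is a set $S(W)$ of at most two agents with $\pi_W(N\setminus S(W))\leq2e_3$. Furthermore, some single agent has power at least $\tau$ at some committee.
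\end{lemma}
\begin{proof}
If some set and its complement both have power at least $e_2$ at $W$, then Lemma~\ref{lem:split} gives both claims.

Suppose next that some set $G$ and its complement both have power at most $e_3$ at $W$. Take a committee $V$ with $\delta(W,V)=e_3+e_2$. By reporting $W$, either set can keep the outcome within distance $e_3$ of $W$, and so at distance at least $e_2$ from $V$. Thus Lemma~\ref{lem:split} applies at $V$ and gives agents $i,j$ of power at least $\tau$. By Lemma~\ref{lem:basic}(b),
\[\pi_W(N\setminus\{i,j\})\leq\tau+e_3+e_2+\alpha\leq2e_3.\]

In the remaining case, call a set \emph{weak} if its power at $W$ is less than $e_2$, and \emph{strong} if its power at $W$ exceeds $e_3$. Of any set and its complement, one is now weak and the other is strong. Let $X$ be an inclusion-minimal strong set. If $|X|\geq2$, split $X$ into non-empty parts $X_1,X_2$. The sets $X_1$, $X_2$, and $N\setminus X$ are weak. The union of any two of them is strong, being the complement of the third. So all three are $e_2$-pivotal, contradicting Lemma~\ref{lem:pivotal}. Hence $X$ is a single agent, and $N\setminus X$ is weak. Take $S(W)=X$.
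\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to find a leader who serves for all committees. Let $e=3e_3$.

Suppose first that $\pi_V(N\setminus\{\ell\})<500e=3e_4$ for some agent $\ell$ and committee $V$. We show that $\ell$ is a leader. Let $W$ be any committee. If $\ell\in S(W)$, we are done. Otherwise, consider a profile in which $\ell$ reports $V$ and the agents in $S(W)$ report $W$. Its outcome is within distance $3e_4$ of $V$ and within distance $2e_3$ of $W$, so $\delta(V,W)\leq3e_4+2e_3$. By Lemma~\ref{lem:basic}(b),
\[\pi_W(N\setminus\{\ell\})\leq6e_4+2e_3+\alpha<10^{14}\alpha,\]
and any partner will do.

Now suppose that $\pi_V(N\setminus\{\ell\})\geq500e$ for all $\ell$ and $V$. If $|S|\leq2$ and $\pi_W(N\setminus S)\leq e$, then $S$ has exactly two members, and each of them is $e$-pivotal at $W$ with witness $N\setminus S$. This applies to $S(W)$. By Lemma~\ref{lem:basic}(b), it also applies to $S(W')$ whenever $\delta(W,W')=1$. Lemma~\ref{lem:pivotal} then forces $S(W)=S(W')$. Any two committees are linked by single swaps, so $S(W)$ is the same pair for all $W$. Either of its members is a leader.
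\end{proof}

\subsection{The form of the theorem is necessary}
We now show that the error must grow linearly with $\alpha$, and that the pair cannot be fixed in advance. In the second construction, the leader's report determines her partner, as in a randomized facility location mechanism of \citet[Mechanism~2]{TYZ20}.

\begin{proposition}\label{prop:tight}
\begin{enumerate}
\item[(a)] Let $\rho=\lfloor(\alpha-1)/2\rfloor$, $n\geq5$, and $\kappa\geq\rho$. There is a unanimous $\alpha$-GSP rule with $\pi_W(N\setminus\{i,j\})\geq\rho$ for all committees $W$ and all agents $i,j$.
\item[(b)] Let $n\geq3$, let $k$ be even, and let $m=(n-1)k$. There is a unanimous weakly GSP rule under which every single agent has power at least $k/2$ at some committee.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Fix a best committee $K(P_1)$ for each ballot $P_1$ of agent~1. Among the committees within distance $\rho$ of $K(P_1)$, elect one with the most approvals in total. This rule is unanimous. Agent~1 can never gain more than $\rho$, and a coalition without her can move the outcome by at most $2\rho<\alpha$. So the rule is $\alpha$-GSP. Now let $i,j$ report $W$, and let the others, who form a majority, report $A\setminus W$. The rule elects a permitted committee farthest from $W$. Its distance from $W$ is $\rho$ if $1\in\{i,j\}$, and $\kappa$ otherwise.

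(b) Let $t=k/2$, and partition $A=\{1,\dots,m\}$ into committees $W_2,\dots,W_n$. For $j\geq2$, let $R_j(P_1,P_j)$ be the unique committee $Z$ that lexicographically maximizes
\[\Phi(Z)=\Bigl(|P_1\cap Z|+|P_j\cap Z|,\ -\max\{t,|Z\cap W_j|\},\ |P_1\cap Z|,\ \sum_{x\in Z}2^x\Bigr).\]

We first show that the two-agent rule $R_j$ is weakly GSP. The first coordinate prevents both agents from gaining. For one agent, we use the exchange property of valuated matroids \citep{DW92}, which is easy to verify here. Suppose that an agent with ballot $B$ gains by changing the outcome from $Z$ to $Z'$. Match $Z\setminus Z'$ with $Z'\setminus Z$, pairing within $W_j$ and within $A\setminus W_j$ as far as possible. Some pair $x\in Z\setminus Z'$, $y\in Z'\setminus Z$ has $x\notin B$ and $y\in B$. Exchanging this pair either leaves $|Z\cap W_j|$ and $|Z'\cap W_j|$ unchanged, or moves each one step toward the other. Since $\max\{t,\cdot\}$ is convex and the other coordinates are additive,
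\[\Phi(Z-x+y)+\Phi(Z'-y+x)\geq\Phi(Z)+\Phi(Z'),\]
where $\Phi$ is computed from the true ballots. As $Z$ is the unique maximizer, $\Phi(Z'-y+x)>\Phi(Z')$. No ballot favors $y$ over $x$ more than $B$ does, so this inequality also holds under the misreport. This contradicts the choice of $Z'$.

Call $P_1$ \emph{$j$-special} if $|P_1\setminus W_j|<t<|P_1\cap W_j|$. This holds for at most one $j$. If $P_1$ is $j$-special, our rule outputs $R_j(P_1,P_j)$. Otherwise, it outputs a committee that depends only on $P_1$, has at most $t$ members in each $W_j$, and either contains $P_1$ or is contained in $P_1$. Such a committee exists. If $|P_1\cap W_j|\leq t$ for all $j$, trim or extend $P_1$. If $|P_1\cap W_j|>t$, take $t$ members from each of $P_1\cap W_j$ and $P_1\setminus W_j$. The rule is clearly unanimous.

When $P_1$ is $j$-special, the outcome $Z$ has at least $t$ members in $W_j$. Otherwise, replacing a member of $Z\setminus(W_j\cup P_1)$ by a member of $(P_1\cap W_j)\setminus Z$ would increase $\Phi$. It follows that, whenever the report of agent~1 is not $j$-special, the outcome $Z$ has at most $t$ members in $W_j$. Every such committee satisfies $R_j(Z,P_j)=Z$ for all $P_j$, as the first three coordinates of $\Phi$ show.

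Now consider a manipulation. If the true ballot $P_1$ is not special, agent~1 cannot gain and nobody else has any influence. So let $P_1$ be $j$-special. If the report of agent~1 stays $j$-special, the deviation would manipulate $R_j$. If it does not, agent~1 belongs to the coalition, and she could have obtained the new outcome on her own under $R_j$. She therefore does not gain. Hence the rule is weakly GSP.

Finally, let agent $j$ report $A\setminus W_j$ while all others report $W_j$. The first coordinate of $\Phi$ is then constant, so at most $t$ members of $W_j$ are elected. Thus $\pi_{W_j}(\{j\})\geq t$. Also $\pi_{W_2}(\{1\})\geq t$, since agent~1 can report a ballot that is not special.
\end{proof}

\section{Implications}\label{sec:implications}
We now turn to anonymous rules, to approximation, and to problems that contain committee elections as a special case.

\subsection{Anonymous rules}
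Theorem~\ref{thm:main} excludes anonymous rules when $n\geq4$ and $\kappa/\alpha$ is huge, since two disjoint pairs cannot nearly enforce two distant committees. Arguing directly from Lemma~\ref{lem:three} gives a much smaller threshold.

\begin{theorem}\label{thm:anon}
If $n\geq6$ and $\min\{k,m-k\}\geq740\alpha$, then no rule is anonymous, unanimous, and $\alpha$-GSP.
\end{theorem}
\begin{proof}
Suppose that such a rule exists. By taking complements, we may assume $m\geq2k$, so that $\kappa=k$. By anonymity, the power of a set at a given committee depends only on its size. Call a set \emph{small} if it has at most $\lfloor n/3\rfloor$ agents. By Lemma~\ref{lem:three}, small sets have power less than $\tau$ at every committee.

Let $h=\tau+\alpha$. We claim that the union of two disjoint small sets $G_1,G_2$ has power less than $6h+4\alpha=370\alpha$ at every committee. Suppose that this fails at $W$. Let the remaining agents, $G_3$, report a set $P_3\subseteq W$ of size $k-2h$. By Lemma~\ref{lem:basic}(c), $G_1\cup G_2$ has an option $U$ with $|U\setminus P_3|\geq6h+2\alpha$. The set $A\setminus P_3$ has at least $k+2h$ members. Deal them alternately into two ballots $P_1,P_2$, starting with those in $U$. Each of these ballots has at least $\lfloor k/2\rfloor+h$ members, of which at least $3h+\alpha$ lie in $U$.

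Let $Z$ be the outcome when each $G_i$ reports $P_i$, and let $u_i=|P_i\cap Z|$. Then $u_1+u_2+u_3=k$. Without loss of generality $u_1\geq u_2$. Since $G_1\cup G_2$ can obtain $U$, we have $u_1>3h$. Therefore
\[u_2+h\leq|P_2|,\qquad u_3+h\leq|P_3|,\qquad (u_2+h)+(u_3+h)\leq k.\]
So there is a committee $V$ that both $G_2$ and $G_3$ prefer to $Z$ by at least $h$. As $\pi_V(G_1)<\tau$, this contradicts Lemma~\ref{lem:basic}(a) and proves the claim.

For $n\geq6$ we have $4\lfloor n/3\rfloor\geq n$. So $N$ splits into four small sets, and hence into two sets that each have power less than $370\alpha$ at every committee. Let these two sets report committees at distance $\kappa$ from each other. The outcome has distance less than $370\alpha$ from both, so $\kappa<740\alpha$, a contradiction.
\end{proof}

Unlike the impossibility for strong group-strategyproofness, this one fails for the smallest committees.

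\begin{proposition}\label{prop:two}
If $\min\{k,m-k\}\leq2$, there is an anonymous, unanimous, and weakly GSP rule for every $n$.
\end{proposition}
\begin{proof}
By taking complements, it suffices to treat $k\in\{1,2\}$. Let $\sigma(x)$ be the number of agents who approve $x$. For $k=1$, use the minisum rule. A coalition that gains by replacing $x$ with $y$ consists of agents who approve $y$ and not $x$. Such agents cannot increase $\sigma(y)-\sigma(x)$.

For $k=2$, fix an alternative $a$. If at least two alternatives of $A\setminus\{a\}$ are approved by everybody, elect the first two of them in a fixed order. Otherwise, elect $a$ together with the single minisum winner $c$ of $A\setminus\{a\}$. This rule is anonymous and unanimous. In the first case nobody can gain. In the second, a profitable deviation to $\{a,c'\}$ is impossible, as for $k=1$. Suppose that a coalition profitably deviates to $\{x,y\}\subseteq A\setminus\{a\}$. Then every agent approves more members of $\{x,y\}$ than of $\{c\}$: the deviators because they gain, and the others because they approve both $x$ and $y$. So $\sigma(x)+\sigma(y)\geq\sigma(c)+n$ at the true profile. Since $\sigma(x),\sigma(y)\leq\sigma(c)$, we get $\sigma(x)=\sigma(y)=n$. The true profile was then in the first case, a contradiction.
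\end{proof}

\subsection{Approximating minisum approval voting}
The \emph{total cost} of a committee $Z$ is $\sum_{i\in N}d(Z,P_i)$. A rule has approximation ratio at most $\rho$ if the total cost of its outcome is always at most $\rho$ times the minimum. The minisum rule is strategyproof and has ratio $1$.

\begin{theorem}\label{thm:ratio}
If $\min\{k,m-k\}>10^{14}$, the best approximation ratio of a weakly GSP rule for the total cost is exactly $n-1$. If $\min\{k,m-k\}>10^{14}\alpha$, every $\alpha$-GSP rule has ratio at least $\frac{59}{60}(n-1)$.
\end{theorem}
\begin{proof}
As observed by \citet{CLMP24}, a finite ratio requires unanimity, because the optimal cost at a unanimous profile is zero. By Lemma~\ref{lem:pair}, some agent $i$ then has an option $Z$ at some committee $W$ with $t:=\delta(W,Z)\geq60\alpha$. Let $i$ report $Z$ and all others report $W$. The outcome is within distance $\alpha-1$ of $Z$, so its total cost is at least $2(n-1)(t-\alpha+1)$. The total cost of $W$ is $2t$. Both lower bounds follow.

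For the upper bound we use serial dictatorship; see \citet{ALM16} for its use in committee elections. Order the alternatives lexicographically by their approval vectors, with agent~1 most significant and remaining ties broken in a fixed way, and elect the top $k$. The outcome $Z$ lexicographically maximizes $(|P_1\cap Z|,\dots,|P_n\cap Z|)$. The first member of any coalition therefore cannot gain, and the rule is weakly GSP.

Let $Z^*$ be optimal, and match $Z\setminus Z^*$ with $Z^*\setminus Z$ arbitrarily. Unmatched alternatives contribute equally to the two total costs. Consider a matched pair $x\in Z$, $y\in Z^*$, approved by the sets of agents $N_x$ and $N_y$. It contributes $n-|N_x|+|N_y|$ to the cost of $Z$, and $n+|N_x|-|N_y|$ to the cost of $Z^*$. These are equal if $N_x=N_y$. Otherwise, some agent approves $x$ but not $y$, so $|N_x|\geq1$ and $|N_y|\leq n-1$. The two contributions are then at most $2n-2$ and at least $2$, respectively. Hence the ratio is at most $n-1$.
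\end{proof}

\subsection{Budgeting, classification, and facility location}
\citet{CLMP24} identify committee elections with special cases of three other problems: participatory budgeting with equal costs and an exhausted budget, binary classification with shared inputs in which exactly $k$ of $m$ points must be labeled positive, and facility location on the $m$-dimensional hypercube with the facility restricted to the nodes with $k$ ones. Theorems~\ref{thm:main} and~\ref{thm:anon} therefore hold for deterministic mechanisms in these three cases, under the same conditions on $n$, $m$, and $k$. Theorem~\ref{thm:ratio} likewise applies to the global risk with equal agent weights in the second case, and to the total distance in the third.

\section{Discussion}
The constants are the main limitation of our results. Theorem~\ref{thm:main} says nothing when $\min\{k,m-k\}\leq10^{14}\alpha$, and we have not tried to optimize this value. For weakly GSP rules, we only know that the error cannot be less than $2$. This is shown by the rule for $k=2$ in Proposition~\ref{prop:two}, with $n\geq5$, $m\geq4$, and a committee that omits $a$. Similarly, we leave open whether anonymous, unanimous, and weakly GSP rules exist for large electorates when $3\leq\min\{k,m-k\}\leq739$.

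Two features of the model are essential to our proofs. We use ballots with more and with fewer than $k$ alternatives, so the case in which every ballot is a committee needs a different argument. We also let agents report an outcome as their ballot, which is impossible when outcomes are lotteries. It would be interesting to know whether randomized rules that resist coalitions in expectation must concentrate power in the same way.

\begin{thebibliography}{99}
\bibitem[Aziz et~al.(2016)]{ALM16}
H.~Aziz, J.~Lang, and J.~Monnot. Computing Pareto optimal committees. In \emph{Proceedings of IJCAI}, 2016. Extended version: arXiv:1803.06644.

\bibitem[Barber\`a and Peleg(1990)]{BP90}
S.~Barber\`a and B.~Peleg. Strategy-proof voting schemes with continuous preferences. \emph{Social Choice and Welfare}, 7:31--38, 1990.

\bibitem[Bordes et~al.(2011)]{BLL11}
G.~Bordes, G.~Laffond, and M.~Le~Breton. Euclidean preferences, option sets and strategyproofness. \emph{SERIEs}, 2, 2011.

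\bibitem[Botan et~al.(2016)]{BNE16}
S.~Botan, A.~Novaro, and U.~Endriss. Group manipulation in judgment aggregation. In \emph{Proceedings of AAMAS}, 2016.

\bibitem[Brandt(2027)]{Bra27}
F.~Brandt. The power of small coalitions in efficient and strategyproof social choice. arXiv:2612.47219, 2027.

\bibitem[Caragiannis et~al.(2010)]{CKM10}
I.~Caragiannis, D.~Kalaitzis, and E.~Markakis. Approximation algorithms and mechanism design for minimax approval voting. In \emph{Proceedings of AAAI}, 2010.

\bibitem[Caragiannis et~al.(2024)]{CLMP24}
I.~Caragiannis, R.~LeGrand, E.~Markakis, and E.~Pountourakis. An impossibility result for strongly group-strategyproof multi-winner approval-based voting. arXiv:2402.08746, 2024.

\bibitem[Delemazure et~al.(2023)]{DDE23}
T.~Delemazure, T.~Demeulemeester, M.~Eberl, J.~Israel, and P.~Lederer. Strategyproofness and proportionality in party-approval multiwinner elections. In \emph{Proceedings of AAAI}, 2023. arXiv:2211.13567.

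\bibitem[Dress and Wenzel(1992)]{DW92}
A.~W.~M. Dress and W.~Wenzel. Valuated matroids. \emph{Advances in Mathematics}, 93:214--250, 1992.

\bibitem[Gibbard(1973)]{Gib73}
A.~Gibbard. Manipulation of voting schemes: A general result. \emph{Econometrica}, 41:587--601, 1973.

\bibitem[Lackner and Skowron(2023)]{LS23}
M.~Lackner and P.~Skowron. \emph{Multi-Winner Voting with Approval Preferences}. Springer, 2023.

\bibitem[Peters(2018)]{Pet18}
D.~Peters. Proportionality and strategyproofness in multiwinner elections. In \emph{Proceedings of AAMAS}, 2018. Revised version: arXiv:2104.08594.

\bibitem[Satterthwaite(1975)]{Sat75}
M.~A. Satterthwaite. Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions. \emph{Journal of Economic Theory}, 10:187--217, 1975.

\bibitem[Tang et~al.(2020)]{TYZ20}
P.~Tang, D.~Yu, and S.~Zhao. Characterization of group-strategyproof mechanisms for facility location in strictly convex space. In \emph{Proceedings of EC}, 2020. arXiv:1808.06320.
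\end{thebibliography}

\end{document}
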